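# THE RATE BOUND FOR KRIGING–BASED SIMULATION–OPTIMIZATION: A BUDGET–COUNTING PERSPECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pedrielli and Ng (2015) derive a two–regime convergence rate for the extended Two–Stage Sequential Optimization algorithm (eTSSO) from the theory of stochastic recursions. We give a direct proof, consisting of one bound on the kriging variance and one count of the simulation budget. It covers the theorem with its quantities as printed, under the original assumptions and one added condition that keeps the noise from vanishing. The proof also shows that the first regime occurs only finitely often, and that the bound in the second does not tend to zero. We then examine two other timings of the variance in the statement. Under one, the bound holds outside a polylogarithmic number of iterations. Under the other, it is false.

## 1 INTRODUCTION

When an objective function can only be observed through simulation, a search procedure must decide where to simulate and how many replications to spend. Kriging–based procedures use a Gaussian process meta–model for the first decision. Efficient Global Optimization (EGO) does so for deterministic responses (Jones et al. 1998). Its convergence rates were studied by Bull (2011), and Yarotsky (2013) showed that expected improvement with the Gaussian kernel can miss the optimum of a smooth function.

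For noisy responses, Quan et al. (2013) add a second stage that distributes replications by Optimal Computing Budget Allocation (OCBA) (Chen et al. 2000). The eTSSO algorithm makes the budget of this stage adaptive. Its rate is the main result, Theorem 2, of Pedrielli and Ng (2015), hereafter *the original paper*. The argument there passes through four lemmas, two properties and an auxiliary theorem. It ends by invoking a rate theorem for stochastic recursions, later published in Pasupathy et al. (2018). The algorithm is developed further in Pedrielli et al. (2020), whose proofs we have not consulted. Wang et al. (2026) obtain finite–budget guarantees for a different expected improvement procedure.

This paper proves the rate statement without recursion theory, without any property of EGO, and without the lemmas of the original paper. The idea is that the budget at most doubles at each iteration, while the growth coefficient in the bound is almost 2. The two effects cancel, and the bound then follows from the boundedness of the design space.

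Two qualifications apply. First, we add a lower bound on the sample variances. It holds with probability one for normal noise whose variance is bounded away from zero, but the original paper does not list it. Second, the statement is sensitive to the moment at which the kriging variance is evaluated. We prove it for the formula as printed, and disprove it for another natural reading of the algorithm.

Sections 2 and 3 fix the notation and the algorithm. Section 4 contains the proof, section 5 gives the counterexample, and section 6 concludes.

## 2 NOTATION AND TERMINOLOGY

We minimize $f$ over $\mathbb X\subset\mathbb R^d$, and $x^*$ is the unique minimizer. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is a vector of ones. The algorithm is never stopped, and each pass through its loop counts as an iteration.

Assumptions and $O(\cdot)$ bounds refer to a sample path. If the assumptions hold with probability one, the bounds hold with probability one, and hence in probability.

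The error is $E_k=\|X_k-x^*\|$. All our results hold whether $X_k$ is the point added at iteration $k$ or the point with the lowest sample mean.

## 3 PRELIMINARIES

### 3.1 Deterministic Problem

EGO enters the theorem only through the hypothesis that it converges linearly. The original paper draws this hypothesis from the bound of Bull (2011) on the loss at the best sampled point, so we understand it as a statement about that point. It associates with EGO the factor

$$\ell=(1-1/k)^{1/d},$$

which depends on $k$ and tends to 1. Our positive results do not need the hypothesis.

### 3.2 Stochastic Problem

The algorithm starts from $N_0$ points with $m_0=r_{min}$ replications each, so $W_0=N_0m_0$. Let $\mathbb S_k$ consist of these points and the points $x_1,\dots,x_k$ added later. For $y\in\mathbb S_k$, let $W_k(y)$ be the number of replications up to iteration $k$, and put

$$\nu_k(y)=\frac{\sigma^2(y)}{W_k(y)},\qquad L_k=\sum_{y\in\mathbb S_k}\nu_k(y).$$

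Here $\sigma^2(y)$ is the noise variance used in the model, either the true one or the sample variance. Thus $L_k$ is the trace of the noise covariance matrix.

The process variance is $\tau^2$, and the correlation is $K(x-y)=\exp(-\sum_l\theta_l(x_l-y_l)^2)$. Let $V$ be the correlation matrix of $\mathbb S_k$, let $v$ be the vector of correlations with $x$, and let $V'=V+\tau^{-2}\mathrm{diag}(\nu_k)$. The variance of the modified nugget effect model (Yin et al. 2011), equation (10) of the original paper, expands to

$$s_k^2(x)=c_0+\tau^2\left(1-v^TV'^{-1}v+\frac{(1-\mathbf 1^TV'^{-1}v)^2}{\mathbf 1^TV'^{-1}\mathbf 1}\right).\tag{1}$$

The nugget $c_0$ is the value of $\nu_k$ at a design point, so $c_0\le L_k$. We use the standard variational form of the kriging variance (see Stein 1999):

$$s_k^2(x)=c_0+\min_{\mathbf 1^Ta=1}\Big\{\tau^2(1-2a^Tv+a^TVa)+\sum_y a_y^2\,\nu_k(y)\Big\}.\tag{2}$$

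Indeed, a Lagrange multiplier gives the minimizer $a=V'^{-1}(v+\lambda\mathbf 1)$ with $\lambda=(1-\mathbf 1^TV'^{-1}v)/(\mathbf 1^TV'^{-1}\mathbf 1)$, and substitution gives (1).

At iteration $k$, eTSSO selects an unsampled point $x_k$ by expected improvement and simulates it $r_{min}$ times. It then computes the OCBA weights

$$w_y=\frac{\hat\sigma^2(y)}{\delta_y^2}\quad(y\ne b),\qquad w_b=\hat\sigma(b)\Big(\sum_{y\neq b}\frac{\hat\sigma^2(y)}{\delta_y^4}\Big)^{1/2}.\tag{3}$$

Here $b$ has the lowest sample mean, $\delta_y$ is the gap between the sample means at $y$ and $b$, and $\hat\sigma^2(y)$ is the sample variance. Let $\hat\sigma^2_{\xi,k}$ be the sample variance at the point of largest weight. The budget is updated by

$$m_k=\lfloor c_km_{k-1}\rfloor,\qquad c_k=1+\frac{\hat\sigma^2_{\xi,k}}{\hat\sigma^2_{\xi,k}+u_k},\qquad W_k=W_{k-1}+m_k,\tag{4}$$

where $u_k\ge0$ is the kriging variance at $x_k$. The remaining $m_k-r_{min}$ replications are shared in proportion to (3), each share being rounded up or down.

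There are three candidates for $u_k$:

- **(a)** $s_k^2(x_k)$, with the points and replication counts up to iteration $k$. This is the quantity printed in the theorem, as defined by equation (10) of the original paper.
- **(b)** $s_{k-1}^2(x_k)$, from the model that selected $x_k$, with the nugget of an earlier point or with no nugget.
- **(c)** The variance between the two stages, with the nugget $\hat\sigma^2(x_k)/r_{min}$ estimated from the first replications at $x_k$.

Value (a) is known only after the second stage, so an implementation has to compute $m_k$ from a value such as (b) or (c). This does not affect section 4, where the only fact used about the budget is $m_k\le 2m_{k-1}$.

## 4 MAIN RESULTS

We work under the following assumptions.

**Assumption 1** $\mathbb X$ is a compact subset of $[0,1]^d$.

**Assumption 2** The correlation is Gaussian, with fixed parameters $\tau$ and $\theta$.

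**Assumption 3** There is $\rho\in(0,1)$ such that $L_k=O(\rho^k)$.

**Assumption 4** There is $\beta\ge0$ such that $\hat\sigma^2_{\xi,k}\ge k^{-\beta}$ for all large $k$.

The first two restate Assumptions 1, 2, 4 and 5 of the original paper. The third is its Assumption 6, which requires geometric decay of a function $\mathscr L$. The only specification of $\mathscr L$ in that paper, given in the proof of its Lemma 3, is the trace of the noise covariance matrix, and we adopt it. This is a hypothesis here as it is there, and we do not claim that OCBA guarantees it. Assumption 4 is our addition, and Property 1 below verifies it for normal noise.

For $\varepsilon\ge0$, write

$$R_k=\big(c_k^{-1/2}(\ell+\varepsilon)^{-1}\big)^{-k}W_k^{-1/2}=(\ell+\varepsilon)^k\sqrt{c_k^k/W_k}.$$

**Lemma 1** Let Assumption 1 hold. If $k\ge5$ and $u_k\le\hat\sigma^2_{\xi,k}/k$ with $\hat\sigma^2_{\xi,k}>0$, then $c_k>\ell^{-2}$ and $E_k\le 8\sqrt{dW_0}\,R_k$ for every $\varepsilon\ge0$.

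*Proof.* We have $2-c_k=u_k/(\hat\sigma^2_{\xi,k}+u_k)\le1/k$. Hence $c_k\ge9/5>25/16\ge\ell^{-2}$. Moreover,

$$c_k^k\ge2^k\Big(1-\frac1{2k}\Big)^k\ge2^{k-1},\qquad W_k\le W_0+m_0\sum_{j=1}^k2^j\le2^{k+1}W_0,\qquad(\ell+\varepsilon)^k\ge\Big(1-\frac1k\Big)^k\ge\frac14 .$$

The first estimate uses Bernoulli's inequality, and the second uses $m_j\le2m_{j-1}$. Together they give $R_k\ge1/(8\sqrt{W_0})$, while $E_k\le\sqrt d$. □

**Theorem 1** (Theorem 2 of Pedrielli and Ng 2015) Let Assumptions 1–4 hold, and define $c_k$ with $u_k=s_k^2(x_k)$. As $k\to\infty$, uniformly over $\varepsilon>0$:

$$\text{if } c_k\in(1,\ell^{-2}),\qquad E_k=O\big(W_k^{-1/2}\big);\tag{5}$$

$$\text{if } c_k\ge\ell^{-2},\qquad E_k=O\Big(\big(c_k^{-1/2}(\ell+\varepsilon)^{-1}\big)^{-k}W_k^{-1/2}\Big).\tag{6}$$

*Proof.* In (2), take $x=x_k$ and put all the weight on $x_k$. For all large $k$, this gives

$$s_k^2(x_k)\le c_0+\nu_k(x_k)\le2L_k\le k^{-\beta-1}\le\hat\sigma^2_{\xi,k}/k,$$

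where the last two steps use Assumptions 3 and 4. Lemma 1 then yields (6). It also shows that the condition in (5) holds at only finitely many iterations, which are absorbed in the constant. □

This completes the proof of the main result. Because it is uniform in $\varepsilon$, it covers every choice with $\ell+\varepsilon<1$, including choices that depend on $k$.

The proof shows that $c_k\to2$, whereas the original argument asserts $c_k\to1$. It also shows that $R_k$ stays away from zero, so the theorem does not imply that eTSSO converges. In Pasupathy et al. (2018), bounds of this form are informative because the contraction factor is a constant smaller than 1.

If the budget grows by a constant coefficient $c_k=c>1$, as in Definition 2 of the original paper, Assumptions 3 and 4 are unnecessary. In that case $W_k\le W_0c^{k+1}/(c-1)$, so $R_k$ is again bounded below, and $c>\ell^{-2}$ for large $k$.

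We next verify the added assumption in the standard setting.

**Property 1** Suppose that $r_{min}\ge2$, and that the replications are independent and normal with variances at least $\sigma_0^2>0$. Then Assumption 4 holds with probability one, with $\beta=4$.

*Proof.* Generate the noise at the $i$–th design point from its own stream of standard normal variables. The sample variance of its first $n+1$ outputs, divided by the true variance, is distributed as $\chi_n^2/n$. Chernoff's bound gives $\Pr\{\chi^2_n\le tn\}\le(et)^{n/2}$ for $0<t<1$. For $t=i^{-3}$ and $i\ge2$, the sum over $n\ge1$ is $O(i^{-3/2})$.

By the Borel–Cantelli lemma, for all but finitely many $i$, every sample variance at the $i$–th point exceeds $\sigma_0^2i^{-3}$. At each remaining point, the sample variances are positive and have a positive limit, so they are bounded below. Only points with $i\le N_0+k$ are present at iteration $k$, and the claim follows. □

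The last result of this section treats value (b), and is not needed for Theorem 1. Its proof combines the power series expansion of the Gaussian kernel (Steinwart et al. 2006) with the pigeonhole argument familiar from Siegel's lemma. A related polylogarithmic count underlies the information gain bound of Srinivas et al. (2010).

**Theorem 2** Let Assumptions 1–4 hold, and define $c_k$ with $u_k=s_{k-1}^2(x_k)$. Then $c_k>\ell^{-2}$ and $E_k\le8\sqrt{dW_0}\,R_k$ at all but $O(\log^{d+2}n)$ of the first $n$ iterations.

*Proof.* Let $J$ be the set of $k\in(n,2n]$ with $u_k>k^{-\beta-1}$. By Lemma 1 and summation over dyadic blocks, it suffices to prove $|J|=O(\log^{d+1}n)$.

For multi–indices $\alpha$, define

$$\varphi_\alpha(x)=\tau e^{-\sum_l\theta_lx_l^2}\prod_l\frac{(\sqrt{2\theta_l}\,x_l)^{\alpha_l}}{\sqrt{\alpha_l!}}.$$

Then $\sum_\alpha\varphi_\alpha(x)\varphi_\alpha(y)=\tau^2K(x-y)$. In particular $|\varphi_\alpha|\le\tau$, and the first term inside the minimum in (2) equals $\|\varphi(x)-\sum_ya_y\varphi(y)\|^2$.

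Put $\Lambda=2\sum_l\theta_l$ and $z=2\sum_l\theta_lx_l^2\le\Lambda$. For any $N$,

$$\sum_{|\alpha|\ge N}\varphi_\alpha(x)^2=\tau^2e^{-z}\sum_{j\ge N}\frac{z^j}{j!}\le\tau^2\frac{\Lambda^N}{N!}.$$

Take $N=\lceil\log n\rceil$, so that this tail decays faster than any power of $n$, and let $\eta=n^{-\beta-1}$.

Label each subset $J'\subseteq J$ by its cardinality and by the sums $\sum_{j\in J'}\varphi_\alpha(x_j)$ for $|\alpha|<N$, rounded down to multiples of $\eta$. The number of labels is at most

$$(n+1)(2\tau n/\eta+2)^{N^d}=\exp\big(O(\log^{d+1}n)\big).$$

Suppose that two distinct subsets share a label. Subtracting their indicators gives coefficients $g_j\in\{-1,0,1\}$, not all zero, with $\sum_j g_j=0$ and

$$\Big\|\sum_jg_j\varphi(x_j)\Big\|^2\le N^d\eta^2+n^2\tau^2\Lambda^N/N!=o(n^{-\beta-1}).$$

Let $k$ be the largest index with $g_k\neq0$, and change signs so that $g_k=1$. The weights $-g_j$ for $j<k$ sum to one, so (2) gives

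$$u_k\le2L_{k-1}+o(n^{-\beta-1})=o(n^{-\beta-1}).$$

For large $n$, this contradicts $k\in J$. Hence all $2^{|J|}$ labels are distinct, which proves the bound on $|J|$. □

## 5 A COUNTEREXAMPLE

We now show that the statement fails for value (c). The construction uses the *freezing* mechanism of Wu and Zhou (2018), in which OCBA neglects a good design whose initial sample variance is too small. It works for any rule that selects unsampled points, so it does not matter how expected improvement is maximized.

Fix $d=1$, $r_{min}=2$ and any $\tau,\theta>0$. The initial design is $\{0,\frac12,1\}$, and the model uses sample variances. Let $f$ be the linear combination of the three kernels centered at these points with $f(0)=0$, $f(\frac12)=1$ and $f(1)=5$. Choose $h\in(0,\frac14)$ so that $2\tau^2\theta h^2\le0.1$ and $4\le f\le6$ on $I=[1-h,1]$, and set

$$\mathbb X=\{0,\tfrac12\}\cup I.$$

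A replication adds to $f$ an independent fair sign, multiplied by 3 at the point $0$, by 2 at $\frac12$, and by 1 on $I$.

The unique minimizer is $x^*=0$. It is EGO's best point from the start, so EGO satisfies $\|x^*_{k+1}-x^*\|\le\ell\|x_k^*-x^*\|$ for every $\ell$. The original paper also assumes that the initial fit passes an unspecified cross–validation test. Here the standardized leave–one–out residuals can be made arbitrarily small by taking $\tau$ large.

**Theorem 3** Run eTSSO on this problem with value (c) in (4). There is an event of positive probability on which Assumptions 1–4 hold, $m_k$ increases to infinity, and $E_k\ge\frac12$ for every $k$. For any choice of $\varepsilon$ with $\ell+\varepsilon<1$, the bound (6) fails, both almost surely on this event and in probability.

*Proof.* Let $A$ be the event that:

- both initial signs at $0$ are positive;
- the two initial signs at $1$ differ;
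- for every $n\ge2$, the average of the first $n$ signs at $\frac12$ lies in $[-\frac12,\frac12]$.

The three conditions are independent. For the third, let $S_j$ be a simple random walk. By the strong law, there is an integer $M\ge1$ such that $\sup_j(|S_j|-j/2)\le M$ with positive probability. Prefixing such a walk with $2M$ alternating signs gives the third condition. Thus $\Pr(A)>0$, and we work on $A$.

*The optimum is frozen.* At $\frac12$, the sample mean lies in $[0,2]$ and the sample variance in $[3,8]$. On $I$, sample means lie in $[3,7]$ and sample variances are at most 2. The point $0$ has sample mean 3 and sample variance 0, so it has weight zero and is never simulated again.

Therefore $b=\frac12$ at all times, and every new point lies in $I$. This gives $E_k\ge\frac12$. The point $1$ has positive weight, and (3) gives $w_b\ge w_y\hat\sigma(b)/\hat\sigma(y)>w_y$ whenever $w_y>0$ and $y\neq b$. Hence $\hat\sigma^2_{\xi,k}=\hat\sigma^2(\frac12)\ge3$, which is Assumption 4.

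*The budget grows geometrically.* Let $B_k=1$ if the first two signs at $x_k$ differ, and $B_k=0$ otherwise. These are independent fair coins, independent of $A$, and the nugget in (c) equals $B_k$. Put all the weight in (2) on the point $1$, whose current noise entry $\nu(1)$ is at most 1. Whether or not $x_k$ has entered the model, we obtain

$$B_k\le u_k\le B_k+0.1+\nu(1)\le2.1.\tag{7}$$

Thus $c_k\ge\frac32$. Since $m_0=2$, it follows that $m_k\ge\lfloor\frac32m_{k-1}\rfloor\ge\frac43m_{k-1}$.

*Assumption 3 holds.* The weights sum to $O(k)$. Consider a point of $I$ with $n$ replications and positive sample variance. That variance is at least $4/n$, so the weight is at least $4/(49n)$. After the second stage, the point therefore has at least

$$n-1+\frac{\gamma m_k}{kn}\ge\sqrt{2\gamma m_k/k}$$

replications, for a constant $\gamma>0$. The point $\frac12$ has the largest weight, so it receives at least $(m_k-2)/(k+3)-1$ replications. Points with zero sample variance receive nothing and contribute nothing to $L_k$. Hence $L_k=O(k\sqrt{k/m_k})$, which decays geometrically.

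*The bound fails.* We now have $\nu(1)\to0$, and $\hat\sigma^2_{\xi,k}\to4$ by the strong law. By (7), for all large $k$,

$$B_k=1\ \Rightarrow\ c_k\le1.81\ \text{ and }\ m_k\ge1.78\,m_{k-1},\qquad\qquad B_k=0\ \Rightarrow\ m_k\ge1.97\,m_{k-1}.$$

Each case has limiting frequency $\frac12$, and $\sqrt{1.78\cdot1.97}>1.87$. Thus $W_k\ge1.87^k$ eventually. At every large $k$ with $B_k=1$, we have $c_k\ge\frac32>\ell^{-2}$ and

$$R_k\le(1.81/1.87)^{k/2},\qquad E_k\ge\tfrac12 .$$

This contradicts (6) almost surely on $A$. Since $\Pr(A\cap\{B_k=1\})=\Pr(A)/2$ for every $k$, the ratio $E_k/R_k$ is also unbounded in probability. □

The same run rules out replacing $\ell$ by a fixed contraction factor of EGO. Any constant $\ell<1/\sqrt2$ is such a factor here. Then $c_k\in(1,\ell^{-2})$ for each of (a), (b) and (c), and (5) fails because $E_k\ge\frac12$ while $W_k\to\infty$.

## 6 CONCLUSIONS

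With its quantities as printed and its Assumption 6 in trace form, the rate theorem of Pedrielli and Ng (2015) follows from one trial predictor and three elementary inequalities, provided the noise does not vanish. The proof is short because the bound never improves, in order of magnitude, on the diameter of the design space. If the variance is taken from the model that selected the new point, the bound holds outside a sparse set of iterations. If the nugget is estimated from the first replications at that point, the bound is false in general.

We have not determined whether Assumption 4 can be dropped, or whether the exceptional iterations in Theorem 2 can be removed. Our counterexample uses discrete noise and a disconnected design space, so it leaves open the behavior of eTSSO with normal noise on a cube.
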